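# SHRINKING BOUNDARY KERNELS AND SUMS OF SQUARES

Claude

*Autonomous unpublished manuscript*

The pseudo-spline kernel of Messer and Goldstein has order $2p$ in the interior but only order $p$ at the boundary. We ask how much of the order of a kernel can survive boundary correction if the smoother is to be symmetric with spectrum in $[0,1]$, as a spline smoother is. Let $k$ be an exponentially decaying kernel on $\mathbb R^d$ whose Fourier transform lies in $[0,1)$ away from the origin and begins $1-P$, where $P$ is a positive definite form of degree $2p$. For exponentially localized corrections on a bounded Lipschitz domain with uniform design, the highest boundary order is $p$ if $P$ is a sum of squares of polynomials, and $p-1$ if it is not. We give a formula for a kernel which attains this order. On a convex polytope the kernel is, up to an exponentially small error, an alternating sum of rescaled fixed kernels, one for each face.

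*AMS subject classifications.* 62G08, 62C15, 14P99.

*Key words and phrases.* Boundary bias, equivalent kernel, admissibility, sum of squares, polytope.

## 1. Introduction

A kernel estimate of a function on a bounded region has to be modified near the edge of the region. The usual modifications restore at every point all the moment conditions which hold in the interior [Gasser and Müller (1979), Ruppert and Wand (1994), Müller and Stadtmüller (1999)].

The pseudo-spline kernel of Messer and Goldstein (MG) (1993) does less. Its translation invariant part has order $2p$, but its boundary terms restore only $p$ moment conditions. In return it is exponentially close to the Green's function of a smoothing spline, which is symmetric with spectrum in $[0,1]$. We call a smoother with this property *shrinking*. The property matters because a linear estimate of a normal mean vector is inadmissible without it [Cohen (1966)].

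Two questions follow. Must a shrinking smoother give up half the order of its kernel at the boundary? And can the other half always be kept, whatever the kernel and the region? In the setting below, the answer to the first is yes. The answer to the second is no, and the exceptions can be described exactly.

We use the continuous form of the regression model with uniform design. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\delta(x)$ be the distance from $x$ to $\partial\Omega$. We observe $y=f+\sigma n^{-1/2}\varepsilon$ on $\Omega$, where $\varepsilon$ is white noise. The estimate is $K_by(x)=\int_\Omega K_b(x,t)y(t)\,dt$, with bandwidth $0<b\le1$. Its integrated mean squared error is

$$\mathrm{IMSE}=\|f-K_bf\|_2^2+\frac{\sigma^2}{n}\int_\Omega\int_\Omega K_b(x,t)^2\,dt\,dx. \tag{1}$$

Throughout, $k$ is a real even kernel with Fourier transform $\hat k(\omega)=\int k(u)\cos(\omega\cdot u)\,du$, and

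$$|k(u)|\le Ce^{-c|u|},\qquad 0\le\hat k(\omega)<1\ \ (\omega\ne0),\qquad 1-\hat k(\omega)=P(\omega)+O(|\omega|^{2p+2}). \tag{2}$$

Here $P$ is a positive definite form (homogeneous polynomial) of degree $2p\ge2$, and $C,c$ denote positive constants which may change from line to line. The restriction $0\le\hat k\le1$ is the admissibility condition of Cline (1988). By (2), $k$ integrates to 1, its moments of degrees $1,\dots,2p-1$ vanish, and

$$\int k(u)(\omega\cdot u)^{2p}\,du=(-1)^{p+1}(2p)!\,P(\omega). \tag{3}$$

A family of real kernels $K_b$ is a *boundary correction* of $k$ if

$$\Big|K_b(x,t)-b^{-d}k\Big(\frac{x-t}b\Big)\Big|\le Cb^{-d}\exp\Big\{-c\,\frac{|x-t|+\delta(x)}b\Big\},\qquad x,t\in\Omega. \tag{4}$$

Call a quantity *negligible* if it is $O(b^j)$ for every $j$. The family has *boundary order* $l$ if $\|\pi-K_b\pi\|_\infty$ is negligible for every polynomial $\pi$ of degree less than $l$. It is *nonexpansive* if its operator norm $\|K_b\|$ on $L^2(\Omega)$ exceeds 1 by at most a negligible amount. Shrinking kernels and the MG kernel are nonexpansive, but a nonexpansive kernel need not be symmetric.

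Without a constraint on the norm, boundary order $2p$ is easy to reach: one supplies the missing data by local polynomial extrapolation. Under the constraint the relevant number is

$$q=\begin{cases}p,&\text{if $P$ is a sum of squares of real polynomials,}\\ p-1,&\text{otherwise.}\end{cases} \tag{5}$$

We prove the following.

1. The highest boundary order of a nonexpansive boundary correction of $k$ is $q$. It is the same for every $\Omega$, and it is attained by a shrinking kernel.
2. Half the order can be kept for all kernels satisfying (2) exactly when $d\le2$, or $p=1$, or $(d,p)=(3,2)$.
3. If $\partial\Omega$ is $C^1$ near some point, the worst case integrated squared bias of a nonexpansive boundary correction is at least of order $b^{2p+1}$. This is attained when $P$ is a sum of squares.
4. On a convex polytope our kernel has the scaling property emphasized by MG. Among nonexpansive boundary corrections with this property, the best possible uniform bias is of order exactly $b^q$.

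It is easy to see how squares enter. Suppose $K_b$ is shrinking and reproduces polynomials of degree less than $p$, and put $u(x)=\omega\cdot x$. Integrate the binomial expansion of $(u(x)-u(t))^{2p}$ against $I-K_b$. Every term but the middle one contains a power of $u$ below the $p$th, and drops out. With (3) and (4) this gives

$$\langle u^p,u^p-K_bu^p\rangle=(p!)^2|\Omega|\,b^{2p}P(\omega)+O(b^{2p+1}). \tag{6}$$

The left side is a nonnegative quadratic form in the coefficients of $u^p$, and so is a sum of squares in $\omega$. Most of our work goes into the converse: there is no other obstruction, and this one never costs more than one order.

The halving of the order is well known for particular smoothers. See Rice and Rosenblatt (1983) and Utreras (1988) for smoothing splines, and Wang, Shen and Ruppert (2011) for the boundary kernels of penalized splines. Huang and Chen (2008) obtain a symmetric smoother with interior bias of order four from local linear fits. Oehlert (1992) reduces the boundary bias of a spline by varying the weight of the penalty, which takes the estimate outside (4). Raket (2026) classifies the self-adjoint boundary conditions for splines on an interval.

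For difference operators which satisfy a summation by parts formula, a barrier at half the interior order goes back to Kreiss and Scherer (1974). Our upper bound $p$ is the analogue of that barrier for smoothers. Nonnegative forms which are not sums of squares were used by Rudin (1963) to obstruct the extension of positive definite functions. Sums of squares also occur in the coerciveness problem for elliptic forms [Agmon (1958), Verchota (2010)]. To our knowledge the criterion (5), and the construction of an optimal correction for a prescribed kernel on a general domain, are new.

Section 2 defines the kernel and Section 3 states the main theorems. Polytopes are treated in Section 4 and examples in Section 5. The proofs are collected in Section 6.

## 2. Formula for the kernel

We first split $I-k$ into two nonnegative parts, then cut each part off at the boundary, and finally adjust the spectrum. Note that $q\ge1$, since a nonnegative quadratic form is a sum of squares.

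### 2.1. A splitting of the translation kernel

Let $v=v(\omega)=\omega^{\otimes q}$ be the column vector of the $d^q$ products of $q$ coordinates of $\omega$. A prime on a vector denotes its transpose. Define the even entire function

$$\rho(z)=z^{-2p}\Big\{\sum_{j=0}^{p-1}\frac{(-1)^jz^{2j}}{(2j)!}-\cos z\Big\}$$

and the symmetric matrix

$$M_1(\omega)=\int k(u)\,(\omega\cdot u)^{2p-2q}\rho(\omega\cdot u)\,u^{\otimes q}(u^{\otimes q})'\,du. \tag{7}$$

The moment conditions give $v'M_1v=1-\hat k$.

If $q=p-1$, put $M_0=M_1$. If $q=p$, write $P=v'Qv$ with $Q$ a constant nonnegative definite matrix, and put $M_0=Q+M_1-M_1(0)$. In the latter case $v'M_1(0)v=P$ by (3), so in both cases $v'M_0v=1-\hat k$. Now let

$$M=M_0+\Lambda(1+|\omega|^2)^p\,\Gamma,\qquad \Gamma=\sum_{l=1}^q I\otimes\cdots\otimes(|\omega|^2I-\omega\omega')\otimes\cdots\otimes I, \tag{8}$$

where the exceptional factor stands in the $l$th place. Since $\Gamma v=0$, we still have $v'Mv=1-\hat k$.

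**LEMMA 2.1.** *If the constant $\Lambda$ is large enough, $M(\omega)$ is nonnegative definite for all real $\omega$.*

Fix such a $\Lambda$. Fix also a smooth even probability density $\phi$ with compact support in $|u|<1/(4q)$, and put $g=\hat\phi$. Define a scalar kernel $h$, a vector kernel $V$ and a matrix kernel $N$ by

$$\hat h=1-(1-g^4)^q,\qquad V=\nabla^{\otimes q}\phi,\qquad \hat N=g^2\sum_{j=0}^{2q-1}(1-g^4)^j\,M. \tag{9}$$

We may write $h=\phi*h_1$, where $h$ and $h_1$ are smooth and supported in the open unit ball.

We use the same letter for a translation kernel and for convolution with it. Then $N$ is a nonnegative operator. Polynomials of degree less than $q$ are reproduced by $h$ and annihilated by $V$. The symbol of $V^*NV$ is $\{1-(1-g^4)^{2q}\}(1-\hat k)$, so

$$I-k=(I-h)(I-k)(I-h)+V^*NV. \tag{10}$$

### 2.2. The general formula

We work first at bandwidth 1. Let $B(x,r)$ denote an open ball, and let $D\subset\mathbb R^d$ be an open set, possibly unbounded, with

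$$|D\cap B(x,1)|\ge\gamma>0\qquad\text{for all }x\in D. \tag{11}$$

Let $\chi$, $\chi_0$ and $\chi_1$ denote multiplication by the indicators of the three sets

$$D,\qquad \{x:B(x,1)\subset D\},\qquad \{x:\operatorname{dist}(x,\partial D)<2\}.$$

For $x\in D$, let $\Pi f(x)$ be the value at $x$ of the polynomial of degree less than $q$ fitted to $f$ by least squares on $D\cap B(x,1)$. Put $\Pi f=0$ off $D$. The boundary version of (10) is

$$A=(\chi-H)^*(I-k)(\chi-H)+V^*\chi_0N\chi_0V,\qquad H=\chi_0h+(\chi-\chi_0)\Pi^2. \tag{12}$$

This operator is nonnegative and annihilates polynomials of degree less than $q$, but its spectrum may extend above 1. To repair this, put $Z=(I-k)(2\chi-H-h\chi)$ and

$$\begin{aligned}U_1&=h_1\chi,& W_1&=\phi(1-\chi_0)Z,\\ U_2&=\Pi,& W_2&=-\Pi^*(\chi-\chi_0)Z,\\ U_3&=-(1-\chi_0)V\chi,& W_3&=N(1+\chi_0)V\chi,\end{aligned} \tag{13}$$

$$R=\frac12\sum_{i=1}^3(U_i^*\chi_1U_i+W_i^*\chi_1W_i). \tag{14}$$

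The kernels at bandwidth 1 and at bandwidth $b$ are

$$K^D=\chi-(I+AR)^{-1}A,\qquad K_b^D(x,t)=b^{-d}K^{D/b}\Big(\frac xb,\frac tb\Big). \tag{15}$$

For $D=\mathbb R^d$ the formula returns $k$. If $D$ is a bounded Lipschitz domain or a translate of an open convex cone, then $D/b$ satisfies (11) with $\gamma$ independent of $b\le1$.

## 3. Properties of the kernel

In all the statements below, $k$ satisfies (2), $\Omega$ is a bounded Lipschitz domain and $q$ is given by (5). Let $\mathcal F$ consist of the restrictions to $\Omega$ of the $C^{2p}$ functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,2p$ are bounded by 1. Write $e_\alpha(x)=x^\alpha$. Each $e_\alpha$ is a constant multiple of a member of $\mathcal F$.

The first theorem shows that order $q$ is attained.

**THEOREM 3.1.** *The kernel $K_b^\Omega$ of (15) is a boundary correction of $k$. For every $b\le1$ it is shrinking and reproduces polynomials of degree less than $q$ exactly. Uniformly for $f\in\mathcal F$,*

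$$|f(x)-K_b^\Omega f(x)|\le C\big(b^{2p}+b^qe^{-c\delta(x)/b}\big),\qquad \|f-K_b^\Omega f\|_2^2\le Cb^{2q+1}. \tag{16}$$

The second shows that it cannot be exceeded.

**THEOREM 3.2.** *No nonexpansive boundary correction of $k$ has boundary order $q+1$.*

REMARK 1. The algebra behind Theorem 3.2 applies to any design. Let $S$ be a matrix of operator norm at most 1 which reproduces polynomials of degree less than $p$ on points $x_1,\dots,x_n$. The same proof shows that $(-1)^{p+1}\sum_{i,j}S_{ij}\{\omega\cdot(x_i-x_j)\}^{2p}$ is a sum of squares.

REMARK 2. Some localization such as (4) is needed. Following Cohen (1966), one can replace any $K_b$ by the shrinking operator $I-\min(|I-K_b|,I)$, defined by functional calculus. This never increases the integrated squared bias. When $K_b$ has boundary order above $q$, the replacement cannot satisfy (4), since the proof of Theorem 3.2 uses only the $L^2$ norm of the bias.

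**COROLLARY 3.3.** *Fix $d$, $p$ and $\Omega$. Every kernel satisfying (2) has a shrinking boundary correction of boundary order $p$ if and only if $d\le2$, or $p=1$, or $(d,p)=(3,2)$.*

The barrier at $p$ remains if the moment conditions and the bound on the norm hold only approximately.

**THEOREM 3.4.** *Suppose $\partial\Omega$ is $C^1$ near at least one of its points, and let $K_b$ be a boundary correction of $k$. There is an $\eta>0$ such that, for each sufficiently small $b$,*

$$\|K_b\|\ge1+\eta\qquad\text{or}\qquad\max_{|\alpha|\le p}\|e_\alpha-K_be_\alpha\|_2^2\ge\eta\,b^{2p+1}.$$

On such a domain, then, any boundary correction of order above $p$ amplifies some input by a fixed factor, however small the bandwidth. We next record the consequences for the risk.

**COROLLARY 3.5.** *With $b=n^{-1/(2q+1+d)}$, the estimate based on $K_b^\Omega$ has*

$$\sup_{f\in\mathcal F}\mathrm{IMSE}=O\big(n^{-(2q+1)/(2q+1+d)}\big).$$

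*If $P$ is a sum of squares and $\Omega$ is as in Theorem 3.4, no nonexpansive boundary correction of $k$, with any bandwidths $b(n)\to0$, has a better rate.*

REMARK 3. When $P$ is not a sum of squares we do not determine the best IMSE rate. On the domains of Theorem 3.4, our bounds place the best worst case integrated squared bias between the orders $b^{2p+1}$ and $b^{2p-1}$. The next section gives a sharp result for the uniform bias on polytopes.

## 4. The scaling property

The MG kernel can be written as a kernel for the half-line $(0,\infty)$, plus a kernel for $(-\infty,1)$, minus the kernel for the whole line. Each of these sets is a cone, which is why $b$ enters only through a change of scale. The signs are those of the Brianchon–Gram relation between a polytope and its tangent cones [see Shephard (1967)]. This suggests the form of the kernel in higher dimensions.

Let $\Omega$ be the interior of a convex polytope. For a nonempty face $F$, let $T_F$ be the intersection of the open half-spaces belonging to those facets which contain $F$. The polytope counts as a face of itself, with $T_F=\mathbb R^d$. Choose $a_F\in F$ and let $C_F=T_F-a_F$, an open convex cone. Define

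$$\tilde K_b(x,t)=b^{-d}\sum_F(-1)^{\dim F}K^{C_F}\Big(\frac{x-a_F}b,\frac{t-a_F}b\Big). \tag{17}$$

The finitely many functions $K^{C_F}$ do not depend on $b$.

**THEOREM 4.1.** *On a convex polytope, for $0<b\le1$,*

$$\sup_{x,t\in\Omega}|\tilde K_b(x,t)-K_b^\Omega(x,t)|\le Ce^{-c/b}.$$

*Consequently $\tilde K_b$ is a symmetric nonexpansive boundary correction of $k$ of boundary order $q$, and it satisfies (16).*

For a converse we need only a local form of (17). For $y\in\bar\Omega$, let $C_y$ be the open cone generated by $\Omega-y$. Say that $K_b$ has the *scaling property* if, for each such $y$, there are an $r>0$ and a kernel $K_y$ on $C_y\times C_y$, independent of $b$ and bounded by $Ce^{-c|x-t|}$, for which

$$\sup_{x\in\Omega\cap B(y,r),\ t\in\Omega}\Big|K_b(x,t)-b^{-d}K_y\Big(\frac{x-y}b,\frac{t-y}b\Big)\Big|\quad\text{is negligible.} \tag{18}$$

**THEOREM 4.2.** *On a convex polytope, $K_b^\Omega$ and $\tilde K_b$ have the scaling property, and their uniform bias over $\mathcal F$ is $O(b^q)$. Every nonexpansive boundary correction $K_b$ of $k$ with the scaling property satisfies*

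$$\liminf_{b\to0}\ b^{-q}\max_{|\alpha|\le q}\ \sup_{x\in\Omega}|e_\alpha(x)-K_be_\alpha(x)|>0.$$

## 5. Examples

For the MG kernel, $d=1$ and $\hat k=(1+\omega^{2p})^{-1}$. By their Theorem 4.1, it differs from the spline Green's function by $O(b^{-1}e^{-\sin(\pi/2p)/b})$ uniformly. It is therefore nonexpansive of boundary order $p$, and Theorem 3.2 shows that this order is optimal.

A spherically symmetric kernel has $P=a|\omega|^{2p}$. A product of copies of a univariate kernel has $P=a\sum\omega_i^{2p}$. Both forms are sums of squares, so these kernels keep half their order on every bounded Lipschitz domain, provided they satisfy (2).

Both cases of (5) occur in the family $\hat k=(1+P_\beta)^{-1}$ on $\mathbb R^3$, where

$$P_\beta=(1+\beta)\sum_i\omega_i^6-\sum_{i\ne j}\omega_i^4\omega_j^2+3\omega_1^2\omega_2^2\omega_3^2.$$

The form $P_0$ is nonnegative by Schur's inequality, so (2) holds with $p=3$ for every $\beta>0$. These forms are due to Robinson (1973); see also Reznick (2000). It is known that $P_\beta$ is a sum of squares exactly when $\beta\ge1/8$, and this is quickly checked. On one side,

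$$P_{1/8}=\frac18\sum_i\omega_i^2\,(5\omega_i^2-2|\omega|^2)^2.$$

On the other, let $\ell$ be the linear functional on sextics with values $8$, $6$ and $3$ on $\omega_i^6$, $\omega_i^4\omega_j^2$ and $\omega_1^2\omega_2^2\omega_3^2$, and value 0 on all other monomials. The quadratic form $\pi\mapsto\ell(\pi^2)$ on cubics splits into the block $(3)$ and three copies of

$$\begin{pmatrix}8&6&6\\6&6&3\\6&3&6\end{pmatrix}.$$

These blocks are nonnegative definite, while $\ell(P_\beta)=24\beta-3$.

Hence the highest boundary order of a shrinking correction is 3 for $\beta\ge1/8$ and 2 for $0<\beta<1/8$. In the second range $k$ is an ordinary spline kernel on all of $\mathbb R^3$. Yet on $\Omega$, no nonnegative quadratic roughness penalty which vanishes on the quadratic polynomials has a Green's function satisfying (4), because such a Green's function would be shrinking of boundary order 3.

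## 6. Proofs of theorems

We shall use two standard facts. First, a function analytic in a tube $|\operatorname{Im}\omega|<c$, and $O((1+|\omega|)^{-d-1})$ there, is the transform of a bounded, exponentially decaying kernel. Second, a bounded Lipschitz domain satisfies $\int_\Omega e^{-c\delta(x)/b}dx=O(b)$.

For a boundary correction $K_b$, define the moment errors

$$m_\alpha(x)=b^{-|\alpha|}\int_\Omega K_b(x,t)(t-x)^\alpha dt-\int k(u)u^\alpha du.$$

By (4) and the decay of $k$,

$$|m_\alpha(x)|\le C_\alpha e^{-c\delta(x)/b}. \tag{19}$$

If $|\alpha|<2p$ and $\pi$ is a polynomial of degree less than $2p$, then

$$m_\alpha=b^{-|\alpha|}\sum_{\beta\le\alpha}\binom\alpha\beta(-x)^{\alpha-\beta}(K_be_\beta-e_\beta),\qquad K_b\pi-\pi=\sum_\beta b^{|\beta|}m_\beta\frac{\partial^\beta\pi}{\beta!}. \tag{20}$$

**PROOF OF LEMMA 2.1.** The argument is a uniform version of the lemma of Finsler (1937). By continuity we may assume $r=|\omega|>0$. Put $e=v/r^q$, a unit vector, and write an arbitrary vector as $z=se+y$ with $y\perp e$.

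The terms of $\Gamma/r^2$ are commuting orthogonal projections whose common null space is spanned by $e$. Hence $z'\Gamma z\ge r^2|y|^2$, and it suffices to prove

$$z'M_0z\ge-Cr^2(1+r^2)^p|y|^2. \tag{21}$$

For any symmetric matrix $X$ with $a=e'Xe>0$, we have $a\le\|X\|$ and so

$$z'Xz\ge as^2-2\|X\||s||y|-\|X\||y|^2\ge\tfrac12as^2-3a^{-1}\|X\|^2|y|^2. \tag{22}$$

Take $X=M_0$. Since $\rho$ is bounded on the real line, $\|M_0\|\le Cr^{2p-2q}$. By (2) and the Riemann–Lebesgue lemma,

$$a=r^{-2q}(1-\hat k)\ge c\,r^{2p-2q}(1+r^2)^{-p}.$$

Thus (22) gives $z'M_0z\ge-Cr^{2p-2q}(1+r^2)^p|y|^2$. This proves (21) when $q=p-1$. It also proves (21) when $q=p$ and $r$ is bounded away from 0.

There remains the case of $q=p$ and small $r$. Since $|\rho(t)-\rho(0)|\le Ct^2$ for real $t$, we have $\|M_0-Q\|\le C_1r^2$. Also $e'Qe=P(\omega)/r^{2p}\ge a_0>0$. Put $\theta=2C_1r^2/a_0$, which is at most 1 for small $r$. Using $Q\ge0$, and then (22) with $X=Q$,

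$$z'M_0z\ge\theta\,z'Qz-C_1r^2(s^2+|y|^2)\ge-\big(3\theta a_0^{-1}\|Q\|^2+C_1r^2\big)|y|^2.$$

This gives (21). □

Let $\mathcal E$ be the class of integral operators on $\mathbb R^d$ whose kernels, possibly matrix valued, are bounded by $Ce^{-c|x-t|}$. Its members are bounded on $L^2$ and may be applied to polynomials. It is closed under sums, products, adjoints and multiplication by bounded functions. Inverses are handled by the method of Combes and Thomas (1973).

**LEMMA 6.1.** *If $X\in\mathcal E$ and $\|(I+X)^{-1}\|\le C_0$, then $(I+X)^{-1}-I\in\mathcal E$. Its constants depend only on $d$, $C_0$ and the constants of $X$.*

PROOF. For small $\zeta\in\mathbb C^d$, let $X_\zeta(x,t)=e^{\zeta\cdot(x-t)}X(x,t)$. Young's inequality gives $\|X_\zeta-X\|\le C|\zeta|$. So there is a $c_1>0$ with $\|(I+X_\zeta)^{-1}\|\le2C_0$ for $|\zeta|\le c_1$. Put

$$G_\zeta=(I+X_\zeta)^{-1}-I=-X_\zeta+X_\zeta(I+X_\zeta)^{-1}X_\zeta.$$

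The rows and columns of $X_\zeta$ are uniformly bounded in $L^2$. By the Cauchy–Schwarz inequality, $G_\zeta$ has a uniformly bounded kernel, which is analytic in $\zeta$.

For imaginary $\zeta$, unitary conjugation gives $G_\zeta(x,t)=e^{\zeta\cdot(x-t)}G_0(x,t)$. By analyticity this holds for all $|\zeta|\le c_1$. Taking $\zeta=c_1(x-t)/|x-t|$ completes the proof. □

**LEMMA 6.2.** *Let $D$ satisfy (11). Then $K^D$ is a shrinking integral operator on $L^2(D)$ which reproduces polynomials of degree less than $q$, and*

$$|K^D(x,t)-k(x-t)|\le Ce^{-c\{|x-t|+\operatorname{dist}(x,\partial D)\}},\qquad x,t\in D. \tag{23}$$

*If $D'$ also satisfies (11) and $D\cap B(x,r)=D'\cap B(x,r)$, then*

$$\sup_t|K^D(x,t)-K^{D'}(x,t)|\le Ce^{-cr}, \tag{24}$$

*where the kernels are extended by zero. The constants depend on the sets only through $\gamma$.*

PROOF. *The ingredients.* The matrix $M$ is analytic and of polynomial growth in a tube, where $g$ decreases rapidly. Hence $N\in\mathcal E$.

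For polynomials of degree less than $q$, and subsets $S$ of a unit ball $B$ with $|S|\ge\gamma$, we have $\sup_B\pi^2\le C\int_S\pi^2$. Indeed, by compactness, the measure of $\{t\in B:|\pi(t)|<\eta\sup_B|\pi|\}$ tends to 0 with $\eta$, uniformly in $\pi$. It follows that $\Pi$ has a bounded kernel, which vanishes for $|x-t|\ge1$.

Therefore $\Pi$, $H$, $U_i$, $W_i$, $R$ and $A-\chi$ belong to $\mathcal E$, with uniform constants. Since $\chi_0h=\chi_0h\chi$ and $\chi_0V=\chi_0V\chi$, we have $A=\chi A\chi$. Both terms of $A$ in (12) are nonnegative. If $\pi$ has degree less than $q$, then $H\pi=\chi\pi$ and $V\pi=0$, so $A\pi=0$.

*An upper bound for $A$.* The outer factors of (12) differ from those of (10), restricted to $D$, by

$$(\chi-H)-(I-h)\chi=(1-\chi_0)\phi\,\chi_1U_1-(\chi-\chi_0)\Pi\,\chi_1U_2,\qquad \chi_0V-V\chi=\chi_1U_3.$$

The factors $\chi_1$ may be inserted because, wherever the kernels are nonzero, the variable in question lies within distance less than 2 of both $D$ and its complement.

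For symmetric $T$, the operator $X^*TX-Y^*TY$ is the symmetric part of $(X-Y)^*T(X+Y)$. Applying this with $T=I-k$ and with $T=N$ gives

$$A-\chi(I-k)\chi=\frac12\sum_{i=1}^3(U_i^*\chi_1W_i+W_i^*\chi_1U_i). \tag{25}$$

The right side is at most $R$, since the difference is $\frac12\sum(U_i-W_i)^*\chi_1(U_i-W_i)$. As $\hat k\ge0$, it follows that $A\le I+R$.

*The spectrum.* Put $J=I+A^{1/2}RA^{1/2}\ge I$. Direct multiplication shows that

$$(I+AR)^{-1}=I-A^{1/2}J^{-1}A^{1/2}R,\qquad (I+AR)^{-1}A=A^{1/2}J^{-1}A^{1/2}. \tag{26}$$

From $R\ge A-I$ we obtain

$$J\ge I+A^2-A=A+(I-A)^2\ge A.$$

Hence $\|A^{1/2}J^{-1/2}\|\le1$, and the second operator in (26) is symmetric and lies between $0$ and $I$. It annihilates functions supported off $D$. So $K^D$ is shrinking on $L^2(D)$.

*Decay.* By (26), $\|(I+AR)^{-1}\|\le1+\|A\|\|R\|$. Lemma 6.1 gives $(I+AR)^{-1}\in I+\mathcal E$. We may thus apply (15) to polynomials, and $A\pi=0$ yields $K^D\pi=\chi\pi$. Moreover,

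$$K^D-\chi k\chi=\{\chi(I-k)\chi-A\}+(I+AR)^{-1}ARA.$$

By (14) and (25), this is a finite sum of terms $X\chi_1Y$ with $X,Y\in\mathcal E$. The kernel of each is at most

$$C\int\chi_1(y)e^{-c|x-y|-c|y-t|}\,dy.$$

In the integral, $|x-y|\ge\operatorname{dist}(x,\partial D)-2$ and $|x-y|+|y-t|\ge|x-t|$. This proves (23).

*Dependence on the domain.* We may assume $r>2$. Let $\mu$ be multiplication by the indicator of the complement of $B(x,r-2)$. When $D$ is replaced by $D'$, each of $\chi,\chi_0,\chi_1,\Pi$ changes by an operator $\Delta$ with $\Delta=\mu\Delta$. Likewise $\Pi^*$ changes by an operator with $\Delta=\Delta\mu$.

Change the factors in (15) one at a time, using $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ for the inverse. This expresses $K^D-K^{D'}$ as a finite sum of terms $X\mu Y$, where each of $X,Y$ is a bounded multiplication plus a member of $\mathcal E$. In the row indexed by $x$, the multiplication part of $X$ contributes nothing, since $\mu(x)=0$. The remaining part involves $X(x,y)$ only for $|x-y|\ge r-2$, and contributes $O(e^{-cr})$. □

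**PROOF OF THEOREM 3.1.** All the assertions except (16) follow from Lemma 6.2 with $D=\Omega/b$. For $f\in\mathcal F$, Taylor's formula at $x$ gives

$$K_b^\Omega f(x)-f(x)=\sum_{|\alpha|<2p}b^{|\alpha|}m_\alpha(x)\frac{\partial^\alpha f(x)}{\alpha!}+O(b^{2p}).$$

The terms with $|\alpha|<q$ vanish, and (19) bounds the others. This is the first inequality of (16). The second follows on integrating its square, since $2q+1\le4p$. □

For any real operator $K$, expansion of the square gives

$$\|f-K^*f\|_2^2\le2\langle f,f-Kf\rangle+(\|K\|^2-1)\|f\|_2^2. \tag{27}$$

This lets us do without symmetry in the lower bounds.

**PROOF OF THEOREM 3.2.** Let $K_b$ be a nonexpansive boundary correction of boundary order $p$. We must show that $P$ is a sum of squares, and that $K_b$ does not have boundary order $p+1$.

By (27), $\|\pi-K_b^*\pi\|_2$ is negligible for polynomials of degree less than $p$. Fix $\omega$ and let $u(x)=\omega\cdot x$. Since $\sum_j(-1)^j\binom{2p}j=0$,

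$$\iint K_b(x,t)\{u(x)-u(t)\}^{2p}\,dt\,dx=-\sum_{j=0}^{2p}(-1)^j\binom{2p}j\langle u^{2p-j},(I-K_b)u^j\rangle.$$

The terms with $j<p$ are negligible. So are those with $j>p$, as we see by passing to the adjoint. By (3) and (19), the left side is

$$(-1)^{p+1}(2p)!\,|\Omega|\,b^{2p}P(\omega)+O(b^{2p+1}).$$

This proves (6). Boundary order $p+1$ would make the left side of (6) negligible, which is impossible because $P\ne0$.

Next, the quadratic form

$$\mathcal Q_b(f)=\langle f,f-K_bf\rangle+(\|K_b\|-1)_+\|f\|_2^2$$

is nonnegative. On the finite dimensional space of forms of degree $p$ it is therefore a sum of squares of linear functionals. Each such functional, evaluated at $u^p$, is a form of degree $p$ in $\omega$. By (6),

$$\frac{\mathcal Q_b(u^p)}{(p!)^2|\Omega|\,b^{2p}}\to P(\omega)\qquad\text{for every }\omega.$$

The sums of squares of forms of degree $p$ make up a closed cone [Robinson (1973)]. Hence $P$ belongs to it. □

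**PROOF OF COROLLARY 3.3.** Hilbert (1888) proved that every nonnegative form of degree $2p$ in $d$ variables is a sum of squares exactly in the cases listed. In those cases Theorem 3.1 applies with $q=p$.

In any other case, take a nonnegative form which is not a sum of squares and add a small positive multiple of $|\omega|^{2p}$. The resulting form $P$ is positive definite, and it is still not a sum of squares because that cone is closed. The kernel with $\hat k=e^{-P}$ satisfies (2), and Theorem 3.2 applies with $q=p-1$. □

Theorem 3.4 rests on an identity for the half-line. It says that one moment of the boundary bias is fixed by the interior kernel.

**LEMMA 6.3.** *Let $k_1$ satisfy (2) with $d=1$ and $P(\omega)=a\omega^{2p}$. Let $\kappa$ be a kernel on $(0,\infty)^2$ with $\|\kappa\|\le1$ and*

$$|\kappa(s,r)-k_1(s-r)|\le Ce^{-c(|s-r|+s)}. \tag{28}$$

*If $\kappa$ reproduces polynomials of degree less than $p$, then*

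$$\int_0^\infty s^{p-1}\Big\{s^p-\int_0^\infty\kappa(s,r)r^p\,dr\Big\}ds=-p!\,(p-1)!\,a.$$

PROOF. Write $f_0(s)=s^{p-1}$ and $f_1(s)=s^p$. The integral converges, because $f_1-\kappa f_1$ decays exponentially.

We first show that $\kappa^*f_0=f_0$. Let $\theta$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$, and put $\psi_L(s)=f_0(s)\theta(s/L)$. For $s\le L/2$,

$$(I-\kappa)\psi_L=\kappa(f_0-\psi_L)=O(e^{-cL}).$$

For $L/2<s\le2L$, (28) and Taylor's formula give

$$(I-\kappa)\psi_L=\psi_L-k_1*\psi_L+O(e^{-cL})=O(L^{-p-1}),$$

since $\sup|\psi_L^{(2p)}|=O(L^{-p-1})$. Hence $\langle\psi_L,(I-\kappa)\psi_L\rangle=O(1/L)$. By (27), $\psi_L-\kappa^*\psi_L\to0$ in $L^2$. Its pointwise limit is $f_0-\kappa^*f_0$, which therefore vanishes almost everywhere.

It follows that

$$\int_0^Lf_0(f_1-\kappa f_1)=\int_0^L(f_1\kappa^*f_0-f_0\kappa f_1)=\int_0^L\!\!\int_L^\infty\{f_1(s)\kappa(r,s)f_0(r)-f_0(s)\kappa(s,r)f_1(r)\}\,dr\,ds,$$

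because the contribution of $r<L$ cancels. At the cost of an exponentially small error we may replace $\kappa$ by $k_1$ and extend the range of $s$ to $(-\infty,L)$. With $u=r-s$ and $y=(r+s)/2$, the result is

$$-\int_0^\infty k_1(u)\Big\{u\int_{L-u/2}^{L+u/2}\Big(y^2-\frac{u^2}4\Big)^{p-1}dy\Big\}du.$$

The expression in braces is an even polynomial in $u$ of degree $2p$ with no constant term. Its leading coefficient is $(-1)^{p-1}\{(p-1)!\}^2/(2p-1)!$. The lower terms integrate to zero against $k_1$, and by (3),

$$\int_0^\infty k_1(u)u^{2p}\,du=\tfrac12(-1)^{p+1}(2p)!\,a.$$

Letting $L\to\infty$ gives the stated value. □

**PROOF OF THEOREM 3.4.** If the theorem fails, there is a sequence $b\to0$ along which $\limsup\|K_b\|\le1$ and $\|e_\alpha-K_be_\alpha\|_2^2=o(b^{2p+1})$ for $|\alpha|\le p$. Put $m^2=\sum_{|\alpha|\le p}m_\alpha^2$. By (20), $\int_\Omega m^2=o(b)$.

Let $\Sigma$ be a compact set of positive surface measure inside the $C^1$ part of $\partial\Omega$. (If $d=1$, take an endpoint.) Since $\int_\Sigma e^{-|x-y|/b}dS(y)\le Cb^{d-1}$, averaging over $\Sigma$ produces points $y_b\in\Sigma$ with

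$$b^{-d}\int_\Omega m(x)^2e^{-|x-y_b|/b}\,dx\to0. \tag{29}$$

Along a subsequence $y_b$ converges. The sets $(\Omega-y_b)/b$, together with their boundaries, then converge locally to a half-space $\mathbb H=\{x\cdot\nu>0\}$ with $|\nu|=1$.

The kernels $b^dK_b(y_b+bx,y_b+bt)$, extended by zero, are bounded by $Ce^{-c|x-t|}$. Let $K$ be a weak-star limit point of them in $L^\infty(\mathbb R^{2d})$. It vanishes off $\mathbb H\times\mathbb H$, and testing against compactly supported functions gives $\|K\|\le1$. By (4), almost everywhere on $\mathbb H\times\mathbb H$,

$$|K(x,t)-k(x-t)|\le Ce^{-c(|x-t|+x\cdot\nu)}.$$

The uniform decay allows the moments to pass to the limit. So by (29), $K$ reproduces polynomials of degree at most $p$ almost everywhere on $\mathbb H$.

If $d=1$, put $\kappa=K$. Otherwise write $x=(\xi,s)$ and $t=(\tau,r)$, with $s,r$ the coordinates along $\nu$, and put

$$\kappa_L(s,r)=L^{1-d}\int_{[0,L]^{d-1}}\int_{[0,L]^{d-1}}K((\xi,s),(\tau,r))\,d\tau\,d\xi.$$

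This is a compression of $K$ by an isometry, so $\|\kappa_L\|\le1$. Extending the integral in $\tau$ to $\mathbb R^{d-1}$ changes $\kappa_L$ by at most $CL^{-1}e^{-c|s-r|}$. The kernel so extended reproduces polynomials in $r$ of degree at most $p$. It also satisfies (28), uniformly in $L$, with $k_1$ the marginal of $k$ in the direction $\nu$. Let $\kappa$ be a weak-star limit point as $L\to\infty$.

In either case $\kappa$ satisfies the hypotheses of Lemma 6.3 with $a=P(\nu)>0$, and it also reproduces $s^p$. This contradicts the lemma. □

**PROOF OF COROLLARY 3.5.** By (4), every boundary correction satisfies

$$\iint K_b^2=b^{-d}|\Omega|\Big(\int k^2\Big)(1+O(b)).$$

Insert this in (1). The upper bound follows from (16). For the lower bound, Theorem 3.4 gives, for large $n$,

$$\sup_{f\in\mathcal F}\mathrm{IMSE}\ge c\,(b^{2p+1}+n^{-1}b^{-d})\ge c\,n^{-(2p+1)/(2p+1+d)}.\qquad\square$$

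**PROOF OF THEOREM 4.1.** The construction (15) commutes with translations, and $T_F/b=C_F+a_F/b$. Hence

$$\tilde K_b=\sum_F(-1)^{\dim F}K_b^{T_F}.$$

Every point of $\bar\Omega$ has a neighborhood which meets only the facet hyperplanes through that point. By compactness there is an $r>0$ such that each ball $B(x,r)$, $x\in\Omega$, lies in such a neighborhood of some point $y$. Fix $x$, and let $G$ be the smallest face containing this $y$.

Within $B(x,r)$, the set $\Omega$ coincides with $T_G$. Likewise $T_F$ coincides there with $T_{F\vee G}$, where $F\vee G$ is the smallest face containing $F$ and $G$. By (24), uniformly in $t$,

$$\tilde K_b(x,t)=\sum_{E\supset G}c_E\,K_b^{T_E}(x,t)+O(b^{-d}e^{-cr/b}),\qquad c_E=\sum_{F:\,F\vee G=E}(-1)^{\dim F}.$$

For each face $E'\supset G$, Euler's relation for the polytope $E'$ gives

$$\sum_{G\subset E\subset E'}c_E=\sum_{\emptyset\ne F\subset E'}(-1)^{\dim F}=1.$$

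By induction on $\dim E'$, we have $c_G=1$ and all other $c_E=0$. A further application of (24) replaces $K_b^{T_G}(x,t)$ by $K_b^\Omega(x,t)$, which proves the bound. The remaining assertions follow from Theorem 3.1, since $\Omega$ is bounded. □

**PROOF OF THEOREM 4.2.** Given $y\in\bar\Omega$, choose $r$ so small that $\Omega$ and $y+C_y$ coincide in $B(y,2r)$. Then (24) gives (18) for $K_b^\Omega$, with $K_y=K^{C_y}$. Theorem 4.1 transfers it to $\tilde K_b$. The bound on their bias follows from (16).

Now let $K_b$ be any nonexpansive boundary correction with the scaling property, and suppose that the lower limit in the theorem is 0. By (20), there is a sequence $b_j\to0$ along which $\sup|m_\alpha|\to0$ for all $|\alpha|\le q$.

Fix $y$, and take $r$ small enough for both (18) and the preceding paragraph. For $\xi\in C_y$, put

$$m_\alpha^y(\xi)=\int_{C_y}K_y(\xi,\tau)(\tau-\xi)^\alpha\,d\tau-\int k(u)u^\alpha\,du.$$

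By (18) and the decay of $K_y$, the difference $m_\alpha(x)-m_\alpha^y((x-y)/b)$ is negligible, uniformly for $x\in\Omega\cap B(y,r)$. Taking $x=y+b_j\xi$ and letting $j\to\infty$ shows that $m_\alpha^y(\xi)=0$ for every $\xi\in C_y$ and $|\alpha|\le q$.

Since $m_\alpha^y$ does not depend on $b$, it follows that $m_\alpha$ is negligible on $\Omega\cap B(y,r)$ as $b\to0$ through all values. Finitely many of these balls cover $\bar\Omega$. By (20), $K_b$ has boundary order $q+1$, contrary to Theorem 3.2. □
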